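# On the Accuracy Limits of Transform-Based Age Formulas for Unreliable Multi-Source M/G/1 Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Explicit formulas for the average age of information in a multi-source first-come, first-served M/G/1 queue with active breakdowns combine a few moments with a few transform values. We determine how accurate any such formula can be, in worst-case relative error over stable systems. The formula may use a fixed number $p\ge2$ of moments and $n$ values or derivatives of the completion-time transform at positive real points. If all points equal the arrival rate of the tagged source, as in the existing approximations, the best error is $\Theta(n^{-2})$. If the points are chosen freely in advance, it is $\exp(-\pi\sqrt{7n}+O(\log n))$. If they are chosen adaptively, it is $\exp(-2^{2n/3+O(\log n)})$. The lower bounds hold even when the service law and a positive failure rate are fixed and known. We also give an explicit one-value formula with error below 4.3%, whereas the error of the published two-value formula can exceed 14.8%.

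**Index Terms**—Age of information, multi-source M/G/1 queue, server failure, minimax lower bound, optimal recovery.

## I. Introduction

Age of information (AoI) measures the time since the freshest update available at a monitor was generated [1]. When several sources share an unreliable link, formulas for the average AoI (AAoI) guide the choice of update rates. It is therefore useful to know what such a formula can guarantee.

The AAoI of the first-come, first-served (FCFS) M/M/1 queue was studied in [2] for one source and in [3] for several. For general service times, the authors of [4] proposed three approximations. Each uses two moments together with the Laplace–Stieltjes transform (LST) and its first one or two derivatives at the tagged arrival rate. Senthil Kumar *et al.* [5] added active breakdowns with general repair times. Their two-source closed form coincides with the first approximation of [4], with repairs included in the service time. Inoue and Takine [6] later obtained the exact AAoI in terms of the root of an equation involving the LST. This leaves open how well an explicit formula can do.

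The closest queueing results known to us bound performance measures of GI/M/1 and GI/GI/K queues using a few moments or transform values [7]–[9]. Our tools come from approximation theory: optimal recovery by Blaschke products [10], exponential clustering of nodes [11], [12], the order-two barrier for root finding [13], and search for the zero of a function with bounded slopes [14]. We are not aware of earlier minimax bounds for age formulas.

The contributions of this letter are: (i) upper and lower bounds on the best error of formulas with $n$ real transform samples, for three ways of placing the samples; (ii) a proof that these rates do not improve with any fixed number of higher moments or with full knowledge of the service law, so that no such formula is exact; and (iii) an explicit formula that uses fewer samples than that of [5] and has less than a third of its worst-case error.

## II. System Model

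### A. M/G/1 Queueing Model with Unreliable Server

As in [5], independent Poisson sources feed one FCFS server. The tagged source has rate $\lambda_1>0$, the other sources have total rate $\lambda_2>0$, and $\lambda=\lambda_1+\lambda_2$. Service times are distributed as $S$, with $\mathbb E[S]>0$. While serving, the server fails at rate $\alpha\ge0$. Service resumes after an independent repair time distributed as $R$.

The completion time $H$ of a packet, which includes its repairs, has LST
$$H^*(x)=S^*\big(x+\alpha-\alpha R^*(x)\big).$$
Fix an integer $p\ge2$. An *instance* is such a system in which $S$ and $R$ have finite $p$-th moments and $\rho=\lambda\mathbb E[H]<1$. Unless stated otherwise, the time unit is chosen so that $\mathbb E[H]=1$. We write
$$M=\mathbb E[H^2],\quad \delta=1-\rho,\quad \varepsilon=1-\lambda_2,\quad \mathbb E[W]=\frac{\lambda M}{2\delta},\quad V=1+\lambda_1\mathbb E[W].$$

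### B. Average AoI

Let $\omega(u)=e^{-u}-1+u$ and $h(x)=\mathbb E[\omega(xH)]$, and define
$$\phi(x)=x-\lambda_2\big(1-H^*(x)\big)=\varepsilon x+\lambda_2h(x).$$
The *root* of an instance is the unique $\gamma\in[\lambda_1,\rho]$ with $\phi(\gamma)=\lambda_1$. By [6, Corollary 1], applied with service time $H$, the AAoI $\Delta$ of the tagged source satisfies
$$\lambda_1\Delta=V+\delta\left(\frac1{H^*(\gamma)}-1\right).\tag{1}$$

The ratio $\omega(u)/u$ increases, $\omega(u)/u^2$ decreases, and $\omega(1)=1/e$. Hence
$$\omega(u)\ge\frac{\min(u,u^2)}e,\qquad 1\le\frac{d\log\phi(x)}{d\log x}\le2.\tag{2}$$

By Jensen's inequality, $H^*(\gamma)=(\rho-\gamma)/\lambda_2$ lies in $[1/e,1]$, so $V\le\lambda_1\Delta\le eV$. For two instances with the same $\lambda_1,\lambda_2,\mathbb E[H]$ and $M$, it follows that
$$G:=\frac{|\Delta-\tilde\Delta|}{\Delta+\tilde\Delta}\asymp\frac{\delta\,|\gamma-\tilde\gamma|}{\lambda_2V}.\tag{3}$$
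Here $\asymp$ denotes equality up to constant factors, and tildes mark the second instance.

### C. Formulas and Their Error

The *data* of an instance are $\lambda_1,\lambda_2,\alpha$ and the first $p$ moments of $S$ and $R$. A *sample* at $x>0$ returns $H^*(x)$. Each further sample at the same point returns the next derivative.

An *$n$-sample formula* is an arbitrary deterministic function of the data and of $n$ samples. It is called

- **local** if all samples are taken at $\lambda_1$;
- **flat** if the sample points depend only on the data;
- **nested** if each point may also depend on earlier samples.

The two-source formula of [5] is local with $n=2$, and those of [4] are local with $n\le3$. Finitely many fixed-point or Newton steps for $\gamma$ give nested formulas.

Let $e_n^{\rm loc}$, $e_n^{\rm flat}$ and $e_n^{\rm nest}$ denote the infimum, over formulas $\hat\Delta$ of each type, of the supremum of $|\hat\Delta/\Delta-1|$ over all instances.

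If a formula receives the same information on two instances, its error on one of them is at least $G$. Conversely, a formula that returns the age of any instance consistent with its information has error at most a constant times the largest such $G$. It therefore suffices to estimate $G$.

For sample points $x_1,\dots,x_n$, listed with multiplicity, put
$$B(z)=\prod_{j=1}^n\frac{z-x_j}{z+x_j},\qquad \kappa(u)=-\log\tanh\frac{|u|}2.$$
For $x>0$ we have
$$-\log|B(x)|=\sum_j\kappa\big(\log(x/x_j)\big),\qquad\int_{\mathbb R}\kappa=4\sum_{j\text{ odd}}j^{-2}=\frac{\pi^2}2.\tag{4}$$

## III. Multi-Source Unreliable M/G/1 Queue: Achievable Accuracy

In this section, $c$ and $C$ are positive absolute constants. Define
$$\Gamma=\min\Big\{\frac{\lambda_1}\varepsilon,\sqrt{e\lambda_1}\Big\},\quad \gamma_0=\max\Big\{\lambda_1,\min\Big\{\frac{\lambda_1}{2\varepsilon},\sqrt{\frac{\lambda_1}M}\Big\}\Big\},\quad \ell=\log\frac\Gamma{\gamma_0}.$$
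The first lemma shows that when the moments locate the root poorly, the root has little effect on the age.

**Lemma 1.** *Every instance satisfies $\gamma_0\le\gamma\le\Gamma$ and $\delta\Gamma/V\le Ce^{-3\ell}$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Suppose that two instances share $\lambda_1,\lambda_2,\mathbb E[H],M$ and the samples at $x_1,\dots,x_n$, and that $\gamma\le\tilde\gamma$. Then $1-\gamma/\tilde\gamma\le90\lambda_2|B(\gamma)|$.*

*Proof:* See Appendix B. ∎

Together with (3), the lemmas give
$$G\le\frac{C\delta\tilde\gamma}{V}|B(\gamma)|\le Ce^{-3\ell}\,\frac{\tilde\gamma}\Gamma\,|B(\gamma)|.\tag{5}$$

**Theorem 1.** *For all large $n$,*
$$e_n^{\rm loc}\le Cn^{-2},\qquad e_n^{\rm flat}\le n^Ce^{-\pi\sqrt{7n}},\qquad e_n^{\rm nest}\le\exp\big(-c\,4^{n/3}\big).$$
*Besides their samples, the formulas need only $\lambda_1,\lambda_2,\mathbb E[H]$ and $M$.*

*Proof:* *Local formulas.* Put $t=\lambda_1/\tilde\gamma$. Lemma 1 gives $\delta\le\varepsilon\le t$ and $\tilde\gamma\le et$. Also $|B(\gamma)|\le(1-\lambda_1/\gamma)^n\le e^{-nt}$. Hence $G\le Ct^2e^{-nt}\le Cn^{-2}$.

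*Flat formulas.* Let $A=\pi\sqrt{7n}-C_0\log n$, with $C_0$ chosen below. We show that $G\le Ce^{-A}$. By (5), we may assume $3\ell<A$. Consider the density
$$w(t)=\frac2{\pi^2}\Big(2\log n+(A-3\ell-t)_+\Big),\qquad-\log n\le t\le\ell+\log n.$$
Sample at the points $\Gamma e^{-t_j}$, where $t_j$ is the point at which the cumulative integral of $w$ reaches the integer $j\ge1$.

The integral $\int_0^\ell(A-3\ell-t)_+dt$ equals $A\ell-7\ell^2/2\le A^2/14$ if $\ell\le A/4$, and is at most $A^2/32$ otherwise. The number of samples is thus at most $A^2/(7\pi^2)+O(\sqrt n\log n)$. This is at most $n$ when $C_0$ is large.

Every interval $I$ contains at least $\int_Iw-1$ of the $t_j$. Integrating this bound over the level sets of $\kappa$ up to height $\log n$ gives, for $0\le s\le\ell$,
$$\sum_j\kappa(s-t_j)\ge\int\min\{\kappa(s-t),\log n\}\,w(t)\,dt-\log n.$$
Removing the cap and extending the expression for $w$ to all of $\mathbb R$ changes the integral by $o(1)$. Indeed, $\int(\kappa-\log n)_+=O(1/n)$, $\kappa(u)=O(e^{-|u|})$ at infinity, and $w(t)=O(\sqrt n+|t-s|)$. The extended $w$ is convex and $\kappa$ is even, so Jensen's inequality and (4) yield
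$$-\log|B(\Gamma e^{-s})|\ge\log n+(A-3\ell-s)_+-o(1).$$
Take $s=\log(\Gamma/\gamma)$. Lemma 2 now gives $\tilde\gamma\le2\gamma$, and (5) gives $G\le Ce^{-3\ell-s}|B(\gamma)|\le Ce^{-A}$.

*Nested formulas.* Suppose that $\log\gamma$ is known to lie in an interval of length $d$. Sample at the point $x$ whose logarithm is the midpoint, and let $y=|\log(\phi(x)/\lambda_1)|$. By (2), $\log\gamma$ lies on a known side of $\log x$, at a distance between $y/2$ and $\min(y,d/2)$. The new interval has length at most $d/4$. After $k$ such steps, where $2^k\le C\sqrt{1+\ell}$, the length is at most $1/500$.

From then on, sample at any root consistent with the information so far. Let $d_j$ be the diameter of the set of consistent values of $\log\gamma$ after $j$ further samples, and let $Q_j=d_0\cdots d_{j-1}$. Every consistent root then satisfies $|B(\gamma)|\le Q_j$. Lemma 2 gives $d_j\le180Q_j$, so $Q_{j+1}\le180Q_j^2$ and $180Q_j\le\exp(-2^{j-1})$. By (5),
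$$G\le C\exp\big(-3\ell-2^{n-k-1}\big)\le C\exp\Big(-3\ell-\frac{c\,2^n}{\sqrt{1+\ell}}\Big)\le C\exp\big(-c\,4^{n/3}\big).$$
The first inequality also holds when $k\ge n$, since $|B(\gamma)|\le1$. ∎

## IV. Multi-Source Unreliable M/G/1 Queue: Lower Bounds

Fix any $\alpha>0$ and any service law with positive mean and finite $p$-th moment. All repair laws below have mean $r=1/\alpha$, so $\mathbb E[S]=1/2$ in our time unit. Constants may now depend on $p$, $\alpha$ and $S$. The rates are always
$$\lambda_1=\varepsilon^2,\qquad\lambda_2=1-\varepsilon,$$
with $\varepsilon$ small, so that $\delta\asymp\varepsilon$.

Put $h_R(x)=\mathbb E[\omega(xR)]$. Then $H^*(x)=S^*(2x-\alpha h_R(x))$, and the argument of $S^*$ lies in $[x,2x]$. Samples of $H^*$, $R^*$ and $h_R$ therefore carry the same information. For $0<x\le1$,
$$\phi(x)=\varepsilon x+\tfrac12\lambda_2\alpha h_R(x)+O(x^2)\asymp\varepsilon x+h_R(x).\tag{6}$$
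Here the remainder is nonnegative, and $h_R(x)\ge\omega(rx)\ge cx^2$.

The derivative of $S^*$ on $[0,2]$ lies between two negative constants. Hence $|\phi-\tilde\phi|\asymp|h_R-h_{\tilde R}|$ on $(0,1]$. With $t=|h_R(\gamma)-h_{\tilde R}(\gamma)|/\lambda_1$, (2) gives
$$|\log(\tilde\gamma/\gamma)|\ge c\min(t,1),\qquad\text{and}\qquad|\log(\tilde\gamma/\gamma)|\le Ct\ \text{ if }t\le c.\tag{7}$$

The next lemma constructs repair laws that a given set of samples cannot distinguish.

**Lemma 3.** *There is a constant $K$ with the following property. Let $\varepsilon$ be small, $\gamma\in[K\varepsilon^2,\varepsilon/K]$ and $x_1,\dots,x_n>0$. Put $\Lambda=1+\min\{n,\sum_jx_j/\gamma\}$. Then there are two repair laws with mean $r$, the same first $p$ moments and the same samples, whose roots $\gamma$ and $\tilde\gamma$ satisfy*
$$|\tilde\gamma-\gamma|\ge c\,\gamma\,\Lambda^{-p-2}|B(\gamma)|.$$
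*Moreover, $\mathbb E[R^2]\le C\varepsilon^2/\gamma^2$ and $\mathbb E[R^p]\le C\gamma^{-p}$.*

*Proof:* See Appendix C. ∎

A flat formula sees the moments before choosing its points. The following lemma prevents the moments from revealing $\gamma$.

**Lemma 4.** *Consider a family of laws on $[0,\infty)$ with mean $r$, second moment at most $M_0$ and uniformly bounded $p$-th moment. Let $0<\eta<1$. To each member $\mu$ one can assign a law $\mu'$ on $[0,\infty)$, depending only on the first $p$ moments of $\mu$, so that all the mixtures $(1-\eta)\mu+\eta\mu'$ have the same first $p$ moments. Their mean is $r$ and their second moment is $M_0+r^2+1$.*

*Proof:* See Appendix D. ∎

**Lemma 5.** *Let $n$ be large, $L=100n\,4^{\lceil n/3\rceil}$ and $\varepsilon=e^{-3L}$. For every nested $n$-sample formula, there are two repair laws with mean $r$ on which it receives the same data and samples, such that $\mathbb E[R^2]\le C/\varepsilon$ and*
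$$|\tilde\gamma-\gamma|\ge\exp\big(-Cn\,4^{n/3}\big).$$

*Proof:* See Appendix E. ∎

**Theorem 2.** *For all large $n$,*
$$e_n^{\rm loc}\ge cn^{-2},\qquad e_n^{\rm flat}\ge n^{-C}e^{-\pi\sqrt{7n}},\qquad e_n^{\rm nest}\ge\exp\big(-Cn\,4^{n/3}\big).$$
*These bounds hold even if the instances are restricted to one known failure rate $\alpha>0$ and one known service law. The constants and the threshold on $n$ depend on these and on $p$.*

*Proof:* *Local formulas.* Apply Lemma 3 with $\varepsilon=1/n$, $\gamma=\varepsilon/K$ and all $x_j=\varepsilon^2$. Then $\Lambda\le1+K$, $V\le C$ and
$$|B(\gamma)|=\left(\frac{1-K/n}{1+K/n}\right)^n\ge c.$$
By (3), $G\ge c\varepsilon\gamma\ge cn^{-2}$.

*Flat formulas.* Put $L=\pi\sqrt{n/7}$ and $\varepsilon=e^{-L}$. Apply Lemma 4, with $M_0=C\varepsilon^{-2}$ and $\eta=e^{-n}$, to all laws that Lemma 3 produces for this $\varepsilon$. The resulting instances have identical data, so the formula samples all of them at the same points.

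By (4), the average of $\log(\gamma|B(\gamma)|)$ over $\log\gamma\in[-2L+\log K,\,-L-\log K]$ is at least
$$-\frac{3L}2-\frac{\pi^2n}{2(L-2\log K)}=-\frac{3L}2-\frac{\pi^2n}{2L}-O(1).$$
Choose $\gamma$ attaining at least this value, and take the pair given by Lemma 3. Both members are mixed with the same $\mu'$, so their samples remain equal. Mixing changes $\phi$ by $O(\eta)$ and, since $\phi'\ge\varepsilon$, moves each root by $O(\eta/\varepsilon)$. This is negligible against their separation, which is at least $e^{-C\sqrt n}$. Finally $V\le C/\varepsilon$, so (3) gives
$$\log G\ge-\frac{7L}2-\frac{\pi^2n}{2L}-O(\log n)=-\pi\sqrt{7n}-O(\log n).$$

*Nested formulas.* In Lemma 5 we have $V\le C$ and $\delta\asymp e^{-3L}$. The claim follows from (3). ∎

Theorems 1 and 2 together give the three rates stated in the abstract.

## V. Numerical Results and Discussions

We now compare formulas with few samples. Let $T^*$ be the LST of the sojourn time, and let $\rho_2=\lambda_2\mathbb E[H]$. In arbitrary time units, the two-source formula of [5] reads
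$$\Delta_{[5]}=\mathbb E[W]+2\mathbb E[H]+\frac{2\rho_2-1}{\lambda_1}+(1-\rho_2)\left(\frac{2T^*(\lambda_1)}{\lambda_1}-T^{*\prime}(\lambda_1)\right).$$

It can be accurate for mild failures. Take Erlang-2 service with mean 0.5, exponential repair with mean 0.3, $\alpha=0.1$, $\lambda_1=0.3$ and $\lambda_2=0.12$. The formula gives 3.896, against the exact value 3.886.

Rare long failures are less favorable. Take $S\equiv1$, $\alpha=1/(4k)$, exponential repairs with mean $4k^2/3$, $\lambda_1=k^{-2}$ and $\lambda_2=k^{-1}$. As $k\to\infty$, the Pollaczek–Khinchine formula gives
$$\rho_2\to\tfrac13,\quad\lambda_1\mathbb E[H]\to0,\quad\lambda_1\mathbb E[W]\to\tfrac23,\quad T^*(\lambda_1x)\to\tfrac23+\frac1{3(1+2x)}.$$
Hence $\lambda_1\Delta\to5/3$, while $\lambda_1\Delta_{[5]}\to115/81$. The relative error tends to $4/27>14.8\%$.

One sample suffices for a better guarantee. Put $\theta=(1-H^*(\lambda_1))/\lambda_1$ and
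$$\Delta_-=\frac1{\lambda_1}+\mathbb E[W]+\frac{\delta\theta}{1-\lambda_1\theta},\qquad\Delta_+=\frac1{\lambda_1}+\mathbb E[W]+\frac{\delta\theta}{1-\lambda\theta}.$$

**Proposition 1.** *Every instance satisfies $\Delta_-\le\Delta\le\Delta_+$. The formula $2\Delta_-\Delta_+/(\Delta_-+\Delta_+)$ has relative error below 4.3%.*

*Proof:* Let $y=1-H^*(\gamma)$, so that $\gamma=\lambda_1+\lambda_2y$. Since $1-H^*$ is increasing and concave, $\lambda_1\theta\le y\le\gamma\theta$. The last inequality gives $y\le\lambda_1\theta/(1-\lambda_2\theta)$, and (1) yields the two bounds. The error of their harmonic mean is at most $(\Delta_+-\Delta_-)/(\Delta_++\Delta_-)$.

Take $\mathbb E[H]=1$, $a=\lambda_1/2$ and $d=a+\delta<1$. Then $\theta\le(1-e^{-\lambda_1})/\lambda_1\le1/(1+a)$ and $M\ge1$, so
$$\lambda_1(\Delta_+-\Delta_-)\le\frac{2a\delta\lambda_2}{d(1-a)},\qquad\lambda_1(\Delta_++\Delta_-)\ge\frac{2(d-a\delta)}\delta.$$
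Now use $\lambda_2\le(1-a)(1-d)$, $a\delta^2\le4d^3/27$ and $a\delta\le d^2/4$. The error is at most
$$\frac4{27}\cdot\frac{d(1-d)}{1-d/4}\le\frac4{27}\big(28-16\sqrt3\big)<0.043.\qquad∎$$

## VI. Conclusion

We determined the worst-case accuracy of age formulas built from finitely many moments and real transform samples. Higher derivatives at the arrival rate can improve the formulas of [4], [5] only at the rate $n^{-2}$. Spreading the samples gives a root-exponential rate, and nesting them gives a doubly exponential rate of order $2^{2/3}$.

The hard instances depend on $n$ and lie in heavy traffic. Theorem 1 counts samples and does not bound the cost of processing them. The power of $n$ in the flat case, and the factor $n$ between the two exponents in the nested case, remain open.

## Appendix A: Proof of Lemma 1

Since $\gamma<1$, Jensen's inequality and (2) give $h(\gamma)\ge\gamma^2/e$. Also $h(\gamma)\le M\gamma^2/2$. Thus
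$$\max\{\varepsilon\gamma,\gamma^2/e\}\le\lambda_1\le\varepsilon\gamma+M\gamma^2/2.$$
Together with $\gamma\ge\lambda_1$, this gives $\gamma_0\le\gamma\le\Gamma$.

The second claim is immediate if $\ell\le\log2$. Otherwise $\lambda_1\le\gamma_0<\lambda_1/(2\varepsilon)$, which forces $\rho>1/2$ and $M\ge\lambda_1/\gamma_0^2$. Hence $V\ge\lambda_1^2/(4\delta\gamma_0^2)$. Using $\delta\le\varepsilon\le\lambda_1/\Gamma$, we get
$$\delta\Gamma/V\le4\gamma_0^2/\Gamma=4\Gamma e^{-2\ell}.$$
Finally, $\Gamma^2\le e\lambda_1\le e\gamma_0$ gives $\Gamma\le e^{1-\ell}$. ∎

## Appendix B: Proof of Lemma 2

By convexity, $\tilde\phi(\gamma)\le\lambda_1\gamma/\tilde\gamma$. Therefore
$$0\le\lambda_1(1-\gamma/\tilde\gamma)\le\lambda_2\big(h(\gamma)-\tilde h(\gamma)\big).\tag{8}$$
We have $h(\gamma)\le\lambda_1/\lambda_2$ and $h(\gamma)\le\gamma\le\lambda_1/\varepsilon$. Hence $\tilde h(\gamma)\le h(\gamma)\le2\lambda_1$.

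For $\operatorname{Re}z\ge0$, we have $|\omega(z)|\le2\min(|z|,|z|^2)$. By (2),
$$|h(z)|\le2e\,h(\gamma)\max(1,|z|/\gamma)^2\le4e\lambda_1|1+z/\gamma|^2,$$
and the final bound also holds for $\tilde h$. So $(h-\tilde h)(z)/(1+z/\gamma)^2$ is analytic and bounded by $8e\lambda_1$ in the right half-plane. It vanishes at the $x_j$, with multiplicity. By the Schwarz lemma, its modulus is at most $8e\lambda_1|B(z)|$. Setting $z=\gamma$ and using (8) proves the claim, since $32e<90$. ∎

## Appendix C: Proof of Lemma 3

Let $q=p+2$, and let $\pi_\gamma$ be the law with density $(q-1)\gamma(1+\gamma t)^{-q}$ on $t>0$.

*Step 1: a law with root $\gamma$.* Put $c_1=\int\omega\,d\pi_1$ and $w_1=4/(\alpha c_1)$. For $0\le w\le w_1$, let $\mu_w$ be $w\lambda_1\pi_\gamma$ plus one atom, chosen so that the total mass is 1 and the mean is $r$. The first part contributes $O(1/K)$ to the mean. For large $K$ and small $\varepsilon$, the atom thus lies in $[r/2,2r]$. By (6),
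$$\phi(\gamma)/\lambda_1=2\lambda_2w/w_1+O(1/K).$$
For large $K$, continuity gives $w\in[w_1/4,w_1]$ with $\phi(\gamma)=\lambda_1$. This law satisfies the stated moment bounds.

*Step 2: an invisible perturbation.* We construct a real signed measure $\nu$ with $|\nu|\le\pi_\gamma$ whose moments of orders $0,\dots,p$ vanish. Its transform $\nu^*$ will vanish at the $x_j$ and satisfy $|\nu^*(\gamma)|\ge c\Lambda^{-q}|B(\gamma)|$.

By scaling, take $\gamma=1$. The function
$$F(z)=B(z)\frac{z^{2q}}{(1+z)^{2q+2}}$$
is the Laplace transform of a real, exponentially decaying function $g$.

Fix a real $y\ne0$, and consider the disc about $iy$ of radius $\varrho=\min(|y|,y^2)/(2\Lambda)$. On this disc, $|z+x_j|\ge|iy+x_j|/2$. Since
$$\left|\frac{z-x_j}{z+x_j}\right|^2=1-\frac{4x_j\operatorname{Re}z}{|z+x_j|^2},$$
we obtain
$$\log|B(z)|\le8\varrho\sum_j\frac{x_j}{x_j^2+y^2}\le8\varrho\min\Big\{\frac n{2|y|},\frac{\sum_jx_j}{y^2}\Big\}\le4.$$
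Cauchy's estimate gives $|B^{(k)}(iy)|\le C\varrho^{-k}$ for $k\le q$. In Leibniz's rule, the factor $z^{2q}$ absorbs the negative powers of $|y|$ near zero. Hence
$$|F(iy)|+|F^{(q)}(iy)|\le\frac{C\Lambda^q}{1+y^2}.$$
Fourier inversion yields $|g(t)|\le C\Lambda^q(1+t)^{-q}$. Also, $F$ has a zero of order $2q>p$ at the origin, and $F(1)=4^{-q-1}B(1)$. So $\nu(dt)=c\Lambda^{-q}g(t)\,dt$ has the required properties.

*Step 3: the pair.* Both $\mu_w$ and $\mu_w+w\lambda_1\nu$ are probability laws, with the same first $p$ moments and the same samples. Their functions $h_R$ differ at $\gamma$ by $w\lambda_1\nu^*(\gamma)$. The claim follows from (7). ∎

## Appendix D: Proof of Lemma 4

Let $m_j$ be the moments of $\mu$, and let $t_j$ be the common target moments. The law $\mu'$ must have moments $m_j'=(t_j-(1-\eta)m_j)/\eta$. A finite sequence is the moment sequence of a measure on $[0,\infty)$ if all leading minors of $(m'_{i+j})$ and $(m'_{i+j+1})$ that it determines are positive [15].

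Take $t_0=1$, $t_1=r$ and $t_2=M_0+r^2+1$. The first three minors are $1$, $r$ and $m_2'-r^2\ge1$. Each later minor is affine in the newest moment. Its slope is an earlier minor, which by induction is bounded away from zero over the family, and its intercept is bounded over the family. Choosing $t_3,\dots,t_p$ successively large enough makes every later minor at least 1. ∎

## Appendix E: Proof of Lemma 5

An adversary answers the samples while keeping a repair law consistent with all its answers. For the first $J=\lceil n/3\rceil$ rounds, it lets the range of $\log\gamma$ shrink by only about a factor of four per round. Afterwards, it allows only quadratic convergence.

*Step 1: a family of repair laws.* We use the multiplicative description of Stieltjes functions [15]. Let $b=1/r$ and $a=be^{-6L}$. The map
$$s(x)=\log\frac{x+a}{x+b}$$
sends the complement of $[-b,-a]$ in the Riemann sphere onto the strip $|\operatorname{Im}s|<\pi$. It satisfies $s(0)=-6L$ and $s(\infty)=0$.

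Call an analytic function $F$ on the strip *admissible* if it is real on $\mathbb R$, satisfies $|\operatorname{Im}F|\le\pi/2$, vanishes at $0$, and vanishes to order at least $p$ at $-6L$. For such an $F$, put
$$u(x)=\frac{r\,e^{F(s(x))}}{\sqrt{(x+a)(x+b)}}.$$
The maximum principle gives $|\operatorname{Im}F(s)|\le|\operatorname{Im}s|/2$. For $\operatorname{Im}x>0$, the argument of $u(x)$ therefore lies between $-\arg(x+a)$ and $-\arg(x+b)$, so $\operatorname{Im}u(x)<0$. Moreover, $u$ is real on $\mathbb R\setminus[-b,-a]$, and $u(x)\sim r/x$ at infinity. The Nevanlinna representation [15] gives
$$u(x)=\int_{[a,b]}\frac{\sigma(dy)}{x+y}$$
for a positive measure $\sigma$ of mass $r$.

Let $R$ be exponential with rate $y$ with probability $y\,\sigma(dy)$, and zero otherwise. This is a probability law because $br=1$. It has mean $r$ and $h_R(x)=x^2u(x)$. Its first $p$ moments do not depend on $F$, and $\mathbb E[R^2]=2u(0)\le C/\varepsilon$.

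For $s=s(x)\in[-5L,-3L]$, we have $x\asymp e^s$, $ds/d\log x\asymp1$, and
$$h_R(x)\asymp\lambda_1\exp\big(T_0(s)+F(s)\big),\qquad T_0(s)=\tfrac32s+6L.\tag{9}$$

After $j$ rounds, the *nodes* are $s(x_1),\dots,s(x_j)$, the point $0$, and $p$ copies of $-6L$. Define
$$P_j(s)=\prod_{\text{nodes }v}\tanh\frac{s-v}4,$$
so that $|P_j|\le1$ on the strip. Adding an analytic multiple of $P_j$ to $F$ preserves the required zeros and the first $j$ answers.

*Step 2: profiles for the first $J$ rounds.* A *profile* is a continuous piecewise linear function with slopes in $[\sigma_-,\sigma_+]=[1+1/n,\,2-1/n]$. Put $D=4n$. We maintain profiles $T^-\le T^+$ that agree within distance $D$ of every node and have zeros $z^+<z^-$. Initially,
$$T^\pm(s)=T_0(s)\pm\tfrac14\big(L/2-|s+4L|\big)_+,$$
and the distance between the zeros is $d_0=L/7$.

Suppose that the next node lies at or to the right of the midpoint of the zeros. The other case is symmetric under $(s,T)\mapsto(-s,-T)$. Put $v_0=(z^++z^-)/2-D$ and
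$$g(s)=\sigma_-(s-z^+),\qquad\tilde g(s)=\min\{g(s),\,g(v_0)+\sigma_+(s-v_0)\}.$$
The new pair consists of the pointwise medians $\operatorname{med}(T^-,\tilde g,T^+)$ and $\operatorname{med}(T^-,g,T^+)$. These are profiles lying between the old ones. They agree on $[v_0,\infty)$, and hence within distance $D$ of the new node.

The zero of a median of increasing functions is the median of their zeros. As long as the result is positive, the new distance between the zeros is thus
$$d_{j+1}=\Big(1-\frac{\sigma_-}{\sigma_+}\Big)\Big(\frac{d_j}2-D\Big)\ge\Big(1-\frac2n\Big)\frac{d_j}4-\frac D2.$$
For large $n$ and all $j\le J$, induction gives $d_j\ge4^{-j}L/14-D>0$.

For $j\ge1$, let $T_j$ be the upper profile after round $j$. Then $T_j-T_{j-1}$ is supported in $[-4.5L,-3.5L]$ and has $L^1$ norm at most $L^2$. It vanishes within distance $D$ of all nodes present before round $j$.

*Step 3: realizing the profiles.* For a compactly supported Lipschitz function $f$, define
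$$\mathcal Kf(s)=\int\frac{f(t)\,dt}{8\cosh^2((s-t)/4)}=\int\frac{f'(t)\,dt}{1+e^{-(s-t)/2}}.$$
This function is analytic on the strip. For $\operatorname{Im}s=\tau\in[0,\pi)$, the imaginary part of the second kernel is nonnegative. Its integral is $\tau$, as the primitive $2\log(1+e^{s/2})$ shows. Hence $|\operatorname{Im}\mathcal Kf|\le\pi\|f'\|_\infty$. On $\mathbb R$, the first kernel is a probability density, and $|\mathcal Kf-f|\le C\|f'\|_\infty$.

Start with $F_0=0$, and answer the $j$-th sample using
$$F_j=F_{j-1}+P_{j-1}^2\,\mathcal K(T_j-T_{j-1}).$$
Earlier answers are preserved. On the strip, $|\cosh(s/4)|^{-2}\le Ce^{-|\operatorname{Re}s|/2}$, and therefore
$$|1-P_{j-1}^2(s)|\le C\sum_ve^{-|\operatorname{Re}s-v|/2}.$$
Since $T_j-T_{j-1}$ vanishes within distance $D$ of these nodes,
$$\big|(1-P_{j-1}^2)\,\mathcal K(T_j-T_{j-1})\big|\le CnL^2e^{-D/2}\le n^{-2}.$$
Thus $|F_j-\mathcal K(T_j-T_0)|\le j/n^2$. As $|T_j'-T_0'|\le1/2-1/n$, we get
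$$|\operatorname{Im}F_j|\le\frac\pi2-\frac\pi n+\frac j{n^2}.\tag{10}$$
In particular, each $F_j$ is admissible.

Let $z$ be the zero of $T_J$. The two final profiles differ at $z$, so every node is at distance at least $D$ from $z$. At the point $x$ with $s(x)=z$, (9) gives $h_R(x)\asymp\lambda_1$, while $\varepsilon x=o(\lambda_1)$. By (6) and (2), the root $\gamma_J$ for $F_J$ satisfies $s(\gamma_J)=z+O(1)$. Consequently,
$$h_R(\gamma_J)\asymp\lambda_1,\qquad|P_J(s(\gamma_J))|\ge\tfrac12.$$

*Step 4: the remaining rounds.* For $j\ge J$, let $\gamma_j$ be the root for $F_j$, and put $b_j=|P_j(s(\gamma_j))|$. Consider the two candidates
$$F_j\qquad\text{and}\qquad F_j+n^{-2}P_j.$$
Both reproduce the first $j$ answers. Both satisfy (10) with $j+1$ in place of $j$, so they are admissible for all $j\le n$.

The total change of $F$ in this phase is $O(1/n)$. By (7), all roots stay within a factor $1+O(1/n)$ of $\gamma_J$, and $h_R(\gamma_j)\asymp\lambda_1$ throughout. The values of $h_R(\gamma_j)$ for the two candidates differ by a factor $\exp(\pm n^{-2}b_j)$. By (7) again, their roots are at distance $\asymp n^{-2}b_j$ in the coordinate $s$.

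When the next sample point is announced, let $F_{j+1}$ be the candidate whose root is farther from the new node, and answer with it. The new factor in $P_{j+1}$ has modulus at least $cn^{-2}b_j$ at this root. Since $|P_j|\le1$ on the strip, $|P_j'|\le1/\pi$ on $\mathbb R$. The old factors therefore still contribute at least $b_j/2$. Hence
$$b_{j+1}\ge cn^{-2}b_j^2,\qquad\text{and so}\qquad b_n\ge\exp\big(-C\,2^{n-J}\log n\big).$$

After round $n$, the formula cannot distinguish the last two candidates. Their roots differ by at least
$$c\,\gamma_nn^{-2}b_n\ge\exp\big(-5L-C\,2^{n-J}\log n\big)\ge\exp\big(-Cn\,4^{n/3}\big).\qquad∎$$

## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

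[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[4] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," *IEEE Trans. Commun.*, vol. 68, no. 8, 2020.

[5] M. Senthil Kumar, A. Dadlani, M. Moradian, A. Khonsari, and T. A. Tsiftsis, "On the age of status updates in unreliable multi-source M/G/1 queueing systems," arXiv:2208.01619, 2022.

[6] Y. Inoue and T. Takine, "Exact analysis of the age of information in the multi-source M/GI/1 queueing system," arXiv:2404.05167, 2024.

[7] A. E. Eckberg, "Sharp bounds on Laplace–Stieltjes transforms, with applications to various queueing problems," *Math. Oper. Res.*, vol. 2, 1977.

[8] W. Whitt, "On approximations for queues, I: Extremal distributions," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

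[9] Y. Chen and W. Whitt, "Set-valued performance approximations for the GI/GI/K queue given partial information," *Probab. Eng. Inf. Sci.*, vol. 36, 2022.

[10] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[11] D. J. Newman, "Rational approximation to |x|," *Michigan Math. J.*, vol. 11, 1964.

[12] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, "Exponential node clustering at singularities for rational approximation, quadrature, and PDEs," *Numer. Math.*, vol. 147, 2021.

[13] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numer. Math.*, vol. 20, 1973.

[14] F. L. Chernous'ko, "An optimal algorithm for finding the roots of an approximately computed function," *USSR Comput. Math. Math. Phys.*, vol. 8, 1968.

[15] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. Amer. Math. Soc., 1977.
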